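\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\htheta}{\hat{\theta}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{\bf Phase Transition Unbiased and Efficient Estimation
in High Dimensional Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias corrections usually leave a remainder, which can exceed the standard error when the number of parameters $p$ grows with the sample size $n$. Guerrier, Karemera, Orso and Victoria-Feser call an estimator phase transition unbiased if its bias is exactly zero beyond a finite sample size, and claim this property for the iterative bootstrap. We give a counterexample, and then establish the property for other estimators in exponential families. For fixed $p$, the natural parameter locally admits such an estimator if and only if the characteristic function of the sufficient statistic decays polynomially. When this decay and a tail bound hold uniformly in $p$, the transition occurs by $n=Cp$, and the covariance is within a factor $1+Cp/n$ of the Cram\'er--Rao bound. These statements follow from a theorem that does not require independence and in which both orders are sharp. We also treat any other target that has an unbiased estimator on $m$ observations, for continuous or discrete data. A simulation-based estimator is then exactly unbiased for any number $H$ of simulations, and its excess variance is of relative order $(m+p)/n+1/H$, up to an exponentially small term. Applications to binary and continuous graphical models are given.
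\end{abstract}

\section{Introduction}

The bias of an estimator matters most when the number of parameters $p$ is not small relative to the sample size $n$. For fixed $p$, the bias of the Maximum Likelihood Estimator (MLE) is negligible next to its standard error. In exponential families this may cease to be true once $p$ is of order $\sqrt n$ (Portnoy, 1988). In logistic regression with $p$ proportional to $n$, the bias is comparable to the coefficients themselves (Sur and Cand\`es, 2019).

Classical remedies include the adjusted score of Firth (1993) and the Iterative Bootstrap (IB) of Kuk (1995). More recent work asks how large $p$ may be after correction. The jackknife allows $p^{3/2}\ll n$, up to logarithms (Lin et al., 2024). Higher order corrections allow $p\le n^{\alpha}$ for any $\alpha<1$, in particular in exponential families (Koltchinskii, 2022; Koltchinskii and Li, 2023). Chang and Kuchibhotla (2026) reach $p\log^2n=o(n)$ for certain infinitely smooth functionals. These methods make the bias small but do not remove it. Guerrier et al.\ (2019) proposed the following stronger goal.

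\begin{Definition}[Phase Transition (PT) unbiasedness]
An estimator $\htheta$ is PT-unbiased on a set $\Theta_0$ if there is an $n^*$ such that $\E_\theta[\htheta]=\theta$ for all $\theta\in\Theta_0$ and all $n\ge n^*$.
\end{Definition}

Their Theorem 2 asserts that the IB-estimator is consistent and PT-unbiased for any number $H$ of simulations. The value of $n^*$ is unspecified, and their standard case requires $p^{3/2}=o(n)$. The unbiasedness assertion is false, as Remark \ref{rem:counter} shows. The later work of Zhang et al.\ (2022) obtains exact unbiasedness only for $H=\infty$ and an initial estimator whose bias is linear in the parameter.

In this article, we prove PT-unbiasedness in exponential families, with a transition point of order $p$. Theorem \ref{thm:exist} determines when a PT-unbiased estimator of the natural parameter exists. Theorem \ref{thm:main} gives exact unbiasedness for $n\ge Cp$, together with consistency and efficiency throughout the range $p=o(n)$, without logarithmic factors. Theorem \ref{thm:target} gives a simulation-based counterpart for arbitrary targets, and also covers discrete data.

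The estimators are the classical minimum variance unbiased ones, or Monte Carlo versions of them. What is new is their behaviour when $p$ diverges. The closest earlier results are those of Sharma (1973) and Portnoy (1977), who proved asymptotic efficiency of such estimators for fixed $p$. Theorem \ref{thm:main} can also be read as a central limit theorem in Fisher information. Rates in such theorems are known for independent summands satisfying a Poincar\'e inequality (Artstein et al., 2004; Johnson and Barron, 2004; Deng et al., 2026; arXiv:2612.22618), and Johnson (2020) relates them to conditional expectations given a sum. We assume no Poincar\'e inequality, and a single summand may have a singular law. Our proofs require a saddlepoint analysis with $p$ proportional to $n$. By comparison, Katsevich (2025) treats the saddlepoint approximation for $p^2=o(n)$, and Katsevich and Katsevich (2026) approach $p=o(n)$ for real Laplace integrals.

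\section{Mathematical Setup}

Let the sample $X$, of size $n$ and with values in a Borel space, have density $\exp\{\theta\cdot S(X)-\Lambda(\theta)\}$ with respect to a fixed measure. The parameter set $\Theta\subset\R^p$ is open and convex. The Fisher information $J(\theta)=\var_\theta(S)$ is assumed to be invertible. At the true value $\theta_0$ we write $J=J(\theta_0)$ and
\[
Z=J^{-1/2}(S-\E[S]),\qquad M(z)=\E[e^{z\cdot Z}],\qquad \varphi(\omega)=M(i\omega).
\]
We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$, and the open ball of radius $r$ about the origin of $\mathbb C^p$ by $\B(r)$. Estimators may use external randomness.

The IB-estimator matches an initial estimator computed on the data with its average over $H$ samples simulated at $\theta$ from fixed seeds. We first explain why this does not achieve the goal.

\begin{Remark}\label{rem:counter}
Let $X_i=\theta U_i$, with $U_i$ independent and uniform on $[1/2,3/2]$. Take $\theta_0=1$, the parameter set $[1/4,4]$, and the sample mean as initial estimator. The IB-estimator is $\bar U/\bar U^*\in[1/3,3]$, where $\bar U^*$ averages $nH$ independent seeds. The initial estimator has zero bias, and Assumptions A, B, C and D$^*$ of Guerrier et al.\ (2019) all hold. Since $1/x=2-x+(x-1)^2/x$,
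\[
\E[\bar U/\bar U^*]-1=\E[(\bar U^*-1)^2/\bar U^*]\ge \frac1{18nH}>0
\]
for all $n$ and $H$. The example also contradicts Theorem 1 of Guerrier et al.\ (2020). One source of the error is Lemma 1 of the 2019 paper. The function $e^{-n}$ satisfies its hypothesis, because $e^{-n}\le k!\,n^{-k}$ for all $n\ge1$ and $k\ge0$, yet never vanishes.
\end{Remark}

Suppose that $S$ has Lebesgue density $f_\theta(s)=\nu(s)e^{\theta\cdot s-\Lambda(\theta)}$. Matching the observed $S$ with the mean of $f_\theta$ gives the MLE. We instead require the observed $S$ to be a stationary point of $f_\theta$, which gives
\begin{equation}\label{eq:est}
\htheta=-\nabla\log\nu(S)=\hat\pi-\nabla_s\log f_{\hat\pi}(s)\big|_{s=S}.
\end{equation}
The second expression holds for any initial estimator $\hat\pi\in\Theta$, consistent or not. The estimate may fall outside $\Theta$. That it is unbiased when integration by parts is legitimate is well known (Hudson, 1978). The questions are from which sample size this happens, and at what cost in variance.

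Our first two assumptions involve a number $N>0$, which acts as an effective sample size.

\begin{Assumption}\label{A}
$M$ is finite at the real points of $\B(\sqrt N)$. On $\B(\sqrt N)$ we have $M=e^K$, where $K$ is holomorphic, $K(0)=0$ and $\|\nabla^2K-I\|\le1/2$.
\end{Assumption}

Since $\nabla^2K(0)=I$, this says that the Fisher information is stable within $\sqrt N$ standard errors of $\theta_0$, in complex as well as real directions.

\begin{Assumption}\label{B}
For all $\omega\in\R^p$, $|\varphi(\omega)|\le(1+|\omega|^2/N)^{-N/4}$.
\end{Assumption}

For $|\omega|<\sqrt N$, Assumption \ref{A} already gives $|\varphi(\omega)|\le e^{-|\omega|^2/4}$. Hence Assumption \ref{B} only restricts high frequencies. Both assumptions remain true if $N$ is decreased, and neither involves independence. For independent and identically distributed (i.i.d.) data we use a condition on one observation.

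\begin{Assumption}\label{C}
The observations are i.i.d., $S=\sum_{i=1}^nt(X_i)$, and $t(X_1)\in\mathbb Z^{p_0}\times\R^{p-p_0}$ for some $0\le p_0\le p$. Let $\Sigma=\var\{t(X_1)\}$ and $\xi_i=\Sigma^{-1/2}\{t(X_i)-\E[t(X_i)]\}$. There are $\alpha>0$ and $L\ge1$ such that:
\begin{enumerate}
\item $\E[\exp(|u\cdot\xi_1|/L)]\le2$ for every unit vector $u\in\R^p$;
\item $|\E[e^{iy\cdot t(X_1)}]|\le(1+y^T\Sigma y)^{-\alpha}$ for all $y\in[-\pi,\pi]^{p_0}\times\R^{p-p_0}$;
\item $\Sigma\succeq L^{-2}I$ if $p_0\ge1$.
\end{enumerate}
\end{Assumption}

For fixed $p$ the first and third parts are automatic. When $p$ diverges, the restriction is that $\alpha$ and $L$ stay fixed. Section \ref{sec:app} verifies this in several models.

\begin{Lemma}\label{lem:iid}
If Assumption \ref{C} holds with $p_0=0$, then Assumptions \ref{A} and \ref{B} hold with $N=\delta n$, where $\delta>0$ depends only on $(\alpha,L)$. Moreover, a bound $|\E[e^{iy\cdot\xi_1}]|\le(L'/|y|)^{\alpha'}$ for all $y\neq0$, with $\alpha',L'>0$, implies part 2 with $p_0=0$ and with $\alpha$ depending only on $(\alpha',L')$.
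\end{Lemma}

\section{Main results}

We discuss existence first, then the natural parameter, other targets, and limiting distributions. The proofs are in the appendices.

\subsection{Existence}

\begin{Theorem}\label{thm:exist}
\begin{enumerate}
\item An estimator of $\theta$ that is unbiased on $\Theta$ exists if and only if, for every $\theta\in\Theta$, $S$ has a density with an integrable weak gradient. In that case $\htheta$ is unbiased, and $\htheta=\E[T\mid S]$ for every unbiased $T$.
\item For i.i.d.\ data and fixed $p$, some estimator is PT-unbiased on a neighbourhood of $\theta_0$ if and only if Assumption \ref{C} holds, with $p_0=0$ and common $(\alpha,L)$, on a neighbourhood of $\theta_0$.
\end{enumerate}
\end{Theorem}

The first part is essentially classical. The second parallels the univariate criterion of Bobkov et al.\ (2014) for a convolution power to have finite Fisher information. It shows that polynomial decay of the characteristic function cannot be avoided by choosing another estimator.

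\subsection{Consistency and Phase Transition Unbiasedness}

\begin{Theorem}\label{thm:main}
There are universal constants $C_0$ and $C$ such that, under Assumptions \ref{A} and \ref{B} with $N\ge C_0p$, the estimator \eqref{eq:est} is well defined and:
\begin{enumerate}
\item $\E[\htheta]=\theta_0$;
\item $J^{-1}\preceq\var(\htheta)\preceq(1+Cp/N)\,J^{-1}$;
\item $\E\big[(u\cdot\{J^{1/2}(\htheta-\theta_0)-Z\})^2\big]\le Cp/N$ for every unit vector $u\in\R^p$.
\end{enumerate}
\end{Theorem}

Combining this with Lemma \ref{lem:iid} gives the following replacement for Theorem 2 of Guerrier et al.\ (2019).

\begin{Corollary}
Let Assumption \ref{C} hold on $\Theta_0\subset\Theta$ with $p_0=0$ and common $(\alpha,L)$. There is a $C=C(\alpha,L)$ such that $\htheta$ is PT-unbiased on $\Theta_0$ with $n^*=\lceil Cp\rceil$, and
\[
\var_\theta(\htheta)\preceq(1+Cp/n)\,J(\theta)^{-1}\qquad(\theta\in\Theta_0,\ n\ge n^*).
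\]
\end{Corollary}

If the eigenvalues of $\Sigma$ are bounded away from zero and infinity, then $\E[|\htheta-\theta_0|^2]$ is of exact order $p/n$. Thus $p=o(n)$ gives consistency and efficiency. By the Cram\'er--Rao bound, no unbiased estimator is consistent in mean square under a weaker condition. The two orders in Theorem \ref{thm:main} are also sharp.

\begin{Proposition}\label{prop:sharp}
Let $p\ge2$.
\begin{enumerate}
\item The Gaussian linear model with $p-1$ linearly independent regressors and unknown variance satisfies Assumptions \ref{A} and \ref{B} with $N=cn$, for a universal $c>0$. Its natural parameter has an unbiased estimator if and only if $n\ge p+2$.
\item There is a model satisfying Assumption \ref{C}, with $p_0=0$ and universal $(\alpha,L)$, in which $\var(\htheta_1)\ge\{1+p/(2n)\}(J^{-1})_{11}$ for all $n\ge3$.
\end{enumerate}
\end{Proposition}

\subsection{Other Targets and Discrete Data}

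Unbiasedness is not preserved by reparametrization, so we now consider a general real target $g(\theta)$. A PT-unbiased estimator of $g$ can exist only if $g(\theta)=\E_\theta[W(X_1,\dots,X_m)]$ for some $m$ and some statistic $W$. Given such a $W$ and $n\ge m$, let the initial estimator $\hat\pi(X)$ be the average of $W$ over $\lfloor n/m\rfloor$ disjoint blocks. It is generally inefficient.

We simulate samples that match the data through $S$. Draw $X_1^*,\dots,X_H^*$ independently from the conditional law of the whole sample given its observed $S$, which does not depend on $\theta$. Methods for doing so are studied by Diaconis and Sturmfels (1998) and Lindqvist and Taraldsen (2005). Set
\[
\hat g_H=\frac1H\sum_{h=1}^H\hat\pi(X_h^*),\qquad \ell=J^{-1/2}\nabla g(\theta_0),
\]
so that $|\ell|^2$ is the Cram\'er--Rao bound for $g$.

\begin{Theorem}\label{thm:target}
Let Assumption \ref{C} hold with any $p_0$. Let $\sigma^2=\var(W)$ and $\beta^4=\E[\{W-g(\theta_0)\}^4]<\infty$. For all $n\ge m$ and $H\ge1$, $\hat g_H$ is unbiased on $\Theta$, and
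\begin{align*}
\var(\hat g_H)-|\ell|^2&=\E\big[\{\hat g_H-g(\theta_0)-\ell\cdot Z\}^2\big]\\
&\le\frac{m\sigma^2}{n}\Big(\frac2H+C\,\frac{m+p}{n}\Big)+C\beta^2e^{-cn},
\end{align*}
where $c,C>0$ depend only on $(\alpha,L)$.
\end{Theorem}

The factor $m\sigma^2/n$ is the variance of the initial estimator, up to a factor of two. No bound on the derivatives of $g$ is assumed, and $W$ may be discontinuous. Under stronger hypotheses than his, this is a finite sample, high dimensional form of the theorem of Portnoy (1977).

\subsection{Asymptotic Normality}

Let $d_2$ denote the quadratic Wasserstein distance.

\begin{Corollary}\label{cor:normal}
\begin{enumerate}
\item Under the conditions of Theorem \ref{thm:main}, for every $p\times k$ matrix $U$ with orthonormal columns,
\[
d_2\big(U^TJ^{1/2}(\htheta-\theta_0),\,\mathcal N(0,I_k)\big)\le C\sqrt{kp/N}.
\]
\item Under the conditions of Theorem \ref{thm:target} with fixed $(\alpha,L)$, suppose that $m+p=o(n)$, $H\to\infty$, $0<m\sigma^2=\mathcal O(n|\ell|^2)$ and $\log(\beta/\sigma)=o(n)$. Then $\{\hat g_H-g(\theta_0)\}/|\ell|\xrightarrow{d}\mathcal N(0,1)$.
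\end{enumerate}
\end{Corollary}

\begin{Remark}
Our results are confined to exponential families, whereas several of the approximate corrections cited above apply more widely. In regression with a fixed design, $N$ can be much smaller than $n$. We also make no claim about computational cost: evaluating \eqref{eq:est}, or simulating given $S$, may be expensive.
\end{Remark}

\section{Application: Binary and Continuous Graphical Models}\label{sec:app}

\subsection{Binary Responses}

Guerrier et al.\ (2019) apply their method to logistic regression, with and without a Gaussian random intercept. A standard argument shows that PT-unbiasedness is unattainable there. The expectation of any estimator is a finite linear combination of the probabilities of the response patterns. It is therefore a bounded real analytic function of the coefficients, and can equal them only on a Lebesgue null set. This holds for every $n$.

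Probabilities, on the other hand, are within the scope of Theorem \ref{thm:target}. Consider i.i.d.\ observations from the autologistic model on a graph with $d$ vertices and edge set $\mathcal E$,
\[
\Pr{}_\theta(x)\propto\exp\Big(\sum_j\theta_jx_j+\sum_{jk\in\mathcal E}\theta_{jk}x_jx_k\Big),\qquad x\in\{0,1\}^d .
\]
Each coordinate follows a logistic regression on its neighbours, and $p=d+|\mathcal E|$.

\begin{Proposition}\label{prop:auto}
Suppose that all degrees are at most $\Delta$ and that, at $\theta_0$, $|\theta_j|\le\Delta$ and $\sum_k|\theta_{jk}|\le3$ for all $j$. Then Assumption \ref{C} holds with $p_0=p$ and with $(\alpha,L)$ depending only on $\Delta$.
\end{Proposition}

Take $m=1$ and let $W$ be the indicator of any subset of $\{0,1\}^d$. Its probability is then estimated without bias, with a variance exceeding the Cram\'er--Rao bound by at most $1/(2nH)+Cp/n^2$.

\subsection{Continuous Responses}

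Suppose first that we observe one centred Gaussian vector, for example a spatial field. Its precision matrix is $\Omega(\theta)=\sum_j\theta_jA_j$, where the symmetric matrices $A_j$ are linearly independent. Let $r$ be the minimum of $\|B\|_F^2/\|B\|^2$ over the nonzero $B$ in the span of the matrices $\Omega(\theta_0)^{-1/2}A_j\Omega(\theta_0)^{-1/2}$.

\begin{Proposition}\label{prop:gauss}
In this model, Assumptions \ref{A} and \ref{B} hold with $N=r/144$.
\end{Proposition}

If the vector consists of $n$ independent replicates, then $r\ge n$. Theorem \ref{thm:main} therefore applies with universal constants to every Gaussian graphical model, whether or not its graph is decomposable.

Next, consider i.i.d.\ observations with density proportional to $\exp(b\cdot x-x^T\Omega x/2)$ on a known convex subset of $\R^d$ with nonempty interior. The off-diagonal entries of $\Omega$ vanish outside a known graph. The normalizing constant generally has no closed form, and $t(X_1)$ has a singular law.

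\begin{Proposition}\label{prop:trunc}
Suppose that, at $\theta_0$ and for some $\lambda>0$, we have $\Omega\succeq\lambda I$ and
\[
\var\{P(X_1)\}\ge\lambda\big(|\E[\nabla P(X_1)]|^2+\|\nabla^2P\|_F^2\big)
\]
for every linear combination $P$ of the sufficient statistics. Then Assumption \ref{C} holds with $p_0=0$ and with $(\alpha,L)$ depending only on $\lambda$.
\end{Proposition}

The displayed condition is a lower bound on the Fisher information in centred coordinates.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1.

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). On the rate of convergence in the entropic central limit theorem. \emph{Probab. Theory Relat. Fields} 129.

arXiv:2612.22618 (2026). A dimension-free bound for the entropic central limit theorem.

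Bobkov, S., Chistyakov, G. and G\"otze, F. (2014). Fisher information and the central limit theorem. \emph{Probab. Theory Relat. Fields} 159.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Deng, C.-S., Wang, L. and Xu, L. (2026). Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80.

Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97.

Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2019). Phase transition unbiased estimation in high dimensional settings. arXiv:1907.11541.

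Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.

Gwilliam, O. and Johnson-Freyd, T. (2012). How to derive Feynman diagrams for finite-dimensional integrals directly from the BV formalism. arXiv:1202.1554.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. \emph{IEEE Trans. Inform. Theory} 66.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Relat. Fields} 129.

Katsevich, Alexander (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

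Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kosov, E. D. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. \emph{J. Math. Anal. Appl.} 462; arXiv:1605.00162.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. \emph{J. R. Stat. Soc. B} 57.

K\"ulske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

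Lindqvist, B. H. and Taraldsen, G. (2005). Monte Carlo conditioning on a sufficient statistic. \emph{Biometrika} 92.

Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. \emph{Ann. Statist.} 5.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

Rudin, W. (1980). \emph{Function Theory in the Unit Ball of $\mathbb C^n$}. Springer.

Sharma, D. (1973). Asymptotic equivalence of two estimators for an exponential family. \emph{Ann. Statist.} 1.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2022). Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907.
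\par}

\appendix

\section{Notation and Organisation of the Appendices}

Appendices \ref{app:div} and \ref{app:four} contain the analytic tools. Appendix \ref{app:main} proves Theorem \ref{thm:main}, Appendix \ref{app:target} proves Lemma \ref{lem:iid} and Theorem \ref{thm:target}, and Appendix \ref{app:rest} proves the remaining results.

We put $R=\sqrt N$. The product $x\cdot y=\sum_jx_jy_j$ is bilinear, also for complex vectors, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. We apply Cauchy's inequalities and the Schwarz lemma along complex lines, so their constants do not depend on $p$. A ball of radius $r$ in $\R^p$ has volume at most $(2\pi er^2/p)^{p/2}$.

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines. They do not depend on $C_0$, which we enlarge finitely many times. In particular, for given $c$ and $C$ we may assume that $R(CN/p)^{p/2}\le e^{cN}$ whenever $N\ge C_0p$.

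\begin{Lemma}\label{lem:basic}
Let $N\ge64p$. Then
\begin{equation}\label{eq:int}
\int_{\R^p}(1+|\omega|)^3(1+|\omega|^2/N)^{-N/16}\,d\omega\le C^p.
\end{equation}
Under Assumption \ref{A}, $\|u\cdot Z\|_4\le C$ for real unit vectors $u$, and
\begin{equation}\label{eq:tail}
\Pr(|Z|\ge l\gamma R/2)\le5^pe^{-l\gamma^2N/48}\qquad(0<\gamma\le1,\ l\ge1).
\end{equation}
\end{Lemma}

\begin{proof}
The integrand decreases in $N$, so take $N=64p$ and substitute $\omega=8\sqrt p\,y$. The unit sphere has area at most $(C/p)^{p/2}$. The integral is thus at most $C^p\int_0^\infty r^{p-1}(1+r^2)^{3/2-4p}dr\le C^p$.

Assumption \ref{A} gives $K(t)\le3|t|^2/4$ for real $|t|<R$, which implies the moment bound. There is a set of at most $5^p$ unit vectors $v$ such that $|Z|\le2\max_vv\cdot Z$. Chernoff's bound at $t=\gamma Rv/6$ gives $\Pr(v\cdot Z\ge l\gamma R/4)\le\exp(\gamma^2N/48-l\gamma^2N/24)$, and \eqref{eq:tail} follows.
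\end{proof}

\section{A Division Lemma}\label{app:div}

Our estimators are ratios of two oscillatory integrals. We evaluate neither of them. Instead, we write the amplitude of the numerator as a constant plus a term that disappears on integration by parts. The formal recursion is familiar from perturbation theory (see Gwilliam and Johnson-Freyd, 2012). The point here is that it contracts for a number of steps proportional to $N$, even when $p$ is proportional to $N$. This rests on the extra regularity of holomorphic functions in complex tangential directions (see Rudin, 1980), combined with shrinking radii as in the Cauchy--Kovalevskaya theorem.

\begin{Lemma}\label{lem:div}
Let $\Psi:\B(1)\to\mathbb C^p$ and $q:\B(1)\to\mathbb C$ be holomorphic, with
\[
\Psi(0)=0,\quad\Psi'(0)=I,\quad\|\Psi'-I\|\le1/2,\quad q(0)=0,\quad|\nabla q|\le1.
\]
If $N\ge C_0p$, there is a holomorphic function $b$ on $\B(1/4)$ satisfying
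\[
|b(x)|\le2|x|+Cp/N,\qquad|\nabla b(0)-\nabla q(0)|\le Cp/N,
\]
and with the following property. For each $|x|\le1/64$ there is a holomorphic $V:\B(1/96)\to\mathbb C^p$ with $|V|\le128$ and
\[
\big|q(\zeta)-b(x)-V(\zeta)\cdot\{\Psi(\zeta)-x\}-N^{-1}\dv V(\zeta)\big|\le4e^{-cN}.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: the recursion.} The map $\zeta\mapsto\Psi(\zeta)-\zeta$ is $\frac12$-Lipschitz. Hence $\Psi$ is injective and $|\Psi(\zeta)|\le3|\zeta|/2$. For $|w|<1/2$, the map $\zeta\mapsto w+\zeta-\Psi(\zeta)$ is a contraction of the closed ball of radius $2|w|$. So $\Psi$ has a holomorphic inverse $\tau$ on $\B(1/2)$, with $|\tau(w)|\le2|w|$ and $\tau'(0)=I$.

For $x,w\in\B(1/4)$ put $q_0(w)=q(\tau(x+w))$ and $A(w)=\Psi'(\tau(x+w))$, so that $|q_0|\le1$ and $\|A\|\le3/2$. Define
\[
V_j(w)=\int_0^1(\nabla q_j)(tw)\,dt,\qquad q_{j+1}(w)=-N^{-1}\tr\{V_j'(w)A(w)\}.
\]
These functions are holomorphic in $(x,w)\in\B(1/4)^2$, and $q_j(w)-q_j(0)=w\cdot V_j(w)$.

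\emph{Step 2: the Hessian of a homogeneous polynomial.} For a homogeneous polynomial $P$, let $\|P\|_\infty$ be the supremum over the unit ball of its modulus, or of its operator norm if it is matrix valued. Let $P$ be scalar, of degree $k\ge2$, with $\|P\|_\infty=1$. Fix $|w|=1$ and put $D=\nabla^2P(w)$.

For any unit vector $y$ we have $|P(w+\zeta y)|\le e$ when $|\zeta|\le1/k$. Cauchy's inequality gives $|y^TDy|\le6k^2$. If $y$ is orthogonal to $w$ in the Hermitian sense, then $|w+\zeta y|^2=1+|\zeta|^2$. In that case $|P(w+\zeta y)|\le\sqrt e$ when $|\zeta|^2\le1/k$, and so $|y^TDy|\le4k$.

Let $\Pi$ be the orthogonal projection onto the complement of $w$. By polarization, $\|D\|\le6k^2$ and $\|\Pi^TD\Pi\|\le4k$. In the decomposition
\[
D=\Pi^TD\Pi+(I-\Pi)^TD+\Pi^TD(I-\Pi),
\]
the last two terms have rank at most one. Therefore the nuclear norm of $D$ is at most $4pk+12k^2$.

\emph{Step 3: contraction.} For a holomorphic $F$ on $\B(1/4)$ with homogeneous parts $F_k$, put $[F]_r=\sum_k\|F_k\|_\infty r^k$. This dominates $F$ on the closed ball of radius $r$. Cauchy's inequality gives $[q_0]_{1/8}\le2$ and $[A]_{1/8}\le3$.

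The part $P_k$ of degree $k$ of $q_j$ contributes $\nabla^2P_k/k$ to $V_j'$. Let $1/16\le r'=re^{-\eta}<r\le1/8$. By Step 2 and $ke^{-k\eta}\le1/\eta$,
\[
[q_{j+1}]_{r'}\le\frac3N\sum_{k\ge2}(4p+12k)\|P_k\|_\infty(r')^{k-2}
\le\frac{768}{N}\Big(4p+\frac{12}\eta\Big)[q_j]_r.
\]
For a given $j\ge1$, apply this $j$ times with $\eta=(\log2)/j$. With $C_1=768\cdot18$ we obtain
\[
[q_j]_{1/16}\le2\{C_1(p+j)/N\}^j.
\]
Take $C_0\ge4C_1$ and $j_*=\lfloor N/(4C_1)\rfloor$. The quantity in braces is at most $1/2$ for $j\le j_*$. Hence, uniformly in $x$,
\begin{equation}\label{eq:qj}
[q_j]_{1/16}\le2^{1-j}\quad(0\le j\le j_*),\qquad
\sum_{j=1}^{j_*}[q_j]_{1/16}\le\sum_{j\ge1}2^{2-j}\frac{C_1(p+j)}N\le\frac{Cp}N.
\end{equation}

\emph{Step 4: conclusion.} Put $b(x)=\sum_{j<j_*}q_j(0)$. By \eqref{eq:qj}, $|b-q\circ\tau|\le Cp/N$ on $\B(1/4)$. This gives the first bound on $b$, and Cauchy's inequality gives the second.

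Let $|x|\le1/64$, $|\zeta|<1/96$ and $w=\Psi(\zeta)-x$. Then $|w|\le1/32$ and $\tau(x+w)=\zeta$. Put $V(\zeta)=\sum_{j<j_*}V_j(w)$. Cauchy's inequality and \eqref{eq:qj} give $|V|\le32\sum_{j\ge0}2^{1-j}=128$. By the chain rule, the divergence of $V_j(w)$ with respect to $\zeta$ is $-Nq_{j+1}(w)$. Thus
\[
V\cdot w+N^{-1}\dv V=\sum_{j<j_*}\{q_j(w)-q_j(0)-q_{j+1}(w)\}=q(\zeta)-b(x)-q_{j_*}(w).
\]
Finally, $|q_{j_*}(w)|\le2^{1-j_*}\le4e^{-cN}$.
\end{proof}

\section{Comparison of Fourier Integrals}\label{app:four}

\begin{Lemma}\label{lem:point}
Let Assumption \ref{A} hold with $N\ge C_0p$. Let the inequality of Assumption \ref{B} hold on a Borel set $Q\subset\R^p$ that contains $\{|\omega|<R\}$. Let $G$ be holomorphic on $\B(R)$, with $G(0)=0$ and $|\nabla G|\le1$. Let $\Phi$ be measurable on $Q$, with
\[
\Phi(\omega)=G(i\omega)\varphi(\omega)\quad(|\omega|<R),\qquad
|\Phi(\omega)|\le R(1+|\omega|^2/N)^{-N/8}\quad(\omega\in Q).
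\]
Define
\[
f(s)=(2\pi)^{-p}\int_Q\varphi(\omega)e^{-i\omega\cdot s}d\omega,\qquad
F(s)=(2\pi)^{-p}\int_Q\Phi(\omega)e^{-i\omega\cdot s}d\omega.
\]
Then there is a holomorphic function $a$ on $\B(R/4)$ such that:
\begin{enumerate}
\item $|a(s)|\le2|s|+Cp/R$ and $|\nabla a(0)-\nabla G(0)|\le Cp/N$;
\item for $0\le j\le3$, the $j$th derivative of $a$ has operator norm at most $CR^{1-j}$ on $\B(R/8)$;
\item $|F(s)-a(s)f(s)|\le\varepsilon$ for real $|s|\le R/64$, where $\varepsilon=e^{-c_1N}$ and $c_1>0$ is universal.
\end{enumerate}
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem:div} to $\Psi(\zeta)=(\nabla K)(R\zeta)/R$ and $q(\zeta)=G(R\zeta)/R$, and set $a(s)=Rb(s/R)$. Part 1 is immediate, and part 2 follows from Cauchy's inequalities.

For part 3, put $x=s/R$, $\zeta=i\omega/R$ and $\psi(\omega)=\varphi(\omega)e^{-i\omega\cdot s}$. For $|\omega|<R/96$ we have $\nabla\psi=iR\{\Psi(\zeta)-x\}\psi$. Hence
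\[
\dv_\omega\{V(i\omega/R)\psi(\omega)\}=iR\big[V(\zeta)\cdot\{\Psi(\zeta)-x\}+N^{-1}\dv V(\zeta)\big]\psi(\omega),
\]
and Lemma \ref{lem:div} yields
\begin{equation}\label{eq:divform}
\big|\{G(i\omega)-a(s)\}\psi+i\dv_\omega(V\psi)\big|\le4Re^{-cN}|\varphi|.
\end{equation}
Choose a smooth $\chi$ with values in $[0,1]$, equal to one for $|\omega|\le R/200$ and to zero for $|\omega|\ge R/100$, with $|\nabla\chi|\le C/R$. Split the integral defining $F-af$ using $\chi$ and $1-\chi$. In the first piece, use \eqref{eq:divform} and integrate by parts. This gives
\[
|F(s)-a(s)f(s)|\le4Re^{-cN}\int_Q|\varphi|\,d\omega+CR\int_{|\omega|\ge R/200}(1+|\omega|^2/N)^{-N/8}d\omega.
\]
On the last domain $(1+|\omega|^2/N)^{-N/16}\le e^{-cN}$. By \eqref{eq:int}, the right-hand side is at most $C^pRe^{-cN}$. This is at most $e^{-cN/2}$ once $C_0$ is large.
\end{proof}

\section{Phase Transition Unbiasedness for the Natural Parameter}\label{app:main}

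\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption \ref{B} and \eqref{eq:int}, $Z$ has a three times continuously differentiable density $f$. Its directional derivatives of order at most three are bounded by $C^p$. Thus $\htheta$ is well defined. Fix a real unit vector $u$. Put $\rho=-\partial_uf/f$ where $f>0$ and $\rho=0$ elsewhere. Since $f\ge0$, the identity $\partial_uf=-\rho f$ holds everywhere. A change of variables gives
\[
u\cdot J^{1/2}(\htheta-\theta_0)=\rho(Z).
\]
Lemma \ref{lem:point} applies with $Q=\R^p$, $G(z)=u\cdot z$ and $\Phi(\omega)=i(u\cdot\omega)\varphi(\omega)$, because $|\omega|\le R(1+|\omega|^2/N)^{1/2}$ and $N\ge4$. Here $F=-\partial_uf$. Write $a_u$ for the resulting function.

\emph{Step 1: a lower bound on the density.} Fix a universal $\gamma\in(0,1/128]$ with $20\gamma^2\le c_1/8$. For $C_0$ large, $\gamma R\ge2\sqrt p$, and $|a_u|\le5\gamma R$ on the ball $\{|s|\le2\gamma R\}$. On this ball,
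\[
|\partial_uf|\le5\gamma Rf+\varepsilon\le5\gamma R(f+\varepsilon)
\]
for every $u$. So $\log(f+\varepsilon)$ varies there by at most $20\gamma^2N\le c_1N/8$.

By Markov's inequality, $\Pr(|Z|^2\le2p)\ge1/2$. Comparing with the volume of that ball, we find a point in it at which $f\ge C^{-p}$. Hence $f+\varepsilon\ge C^{-p}\varepsilon^{1/8}\ge2\varepsilon^{1/4}$ for $|s|\le2\gamma R$, once $C_0$ is large. Consequently,
\begin{equation}\label{eq:score}
f(s)\ge\varepsilon^{1/4},\qquad|\rho(s)-a_u(s)|\le\varepsilon^{3/4}\qquad(|s|\le2\gamma R).
\end{equation}

\emph{Step 2: the tails.} We claim that
\begin{equation}\label{eq:scoretail}
\E\big[\{1+|Z|^2+\rho(Z)^2\}\mathbf 1\{|Z|>\gamma R\}\big]\le Ce^{-cN}.
\end{equation}
We use a variant of the inequality of Glaeser (1963). If $y\ge0$ and $|y'''|\le M_3$ on $[-\eta,\eta]$, then
\begin{equation}\label{eq:glaeser}
y'(0)^2\le Cy(0)\Big(\eta^{-3}\int_{-\eta}^\eta y+\eta M_3\Big).
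\end{equation}
To prove it, rescale to $\eta=1$. We may assume $y(0)>0$, since otherwise $y'(0)=0$. The quadratic Taylor polynomial differs from $y$ by at most $M_3/6$, and all norms on quadratics are equivalent. Hence $y(0)$ and $\sup|y''|$ are at most $B=C(\int y+M_3)$. Nonnegativity gives $0\le y(0)-|y'(0)|x+Bx^2/2$ for $0\le x\le1$. Taking $x=\{y(0)/B\}^{1/2}$ proves \eqref{eq:glaeser}.

By \eqref{eq:tail}, $\Pr(|Z|\ge l\gamma R/2)\le e^{-3c_2lN}$ for all $l\ge1$, with $c_2=\gamma^2/288$, once $C_0$ is large. Summing over the shells $D_l=\{l\gamma R<|s|\le(l+1)\gamma R\}$ bounds the terms $1+|Z|^2$ in \eqref{eq:scoretail}.

For $s\in D_l$, apply \eqref{eq:glaeser} to $y(x)=f(s+xu)$ with $\eta=e^{-c_2lN}\le\gamma R/2$. Integrating over $s$ gives
\[
\int_{D_l}\rho^2f\le C\eta^{-2}\Pr(|Z|\ge l\gamma R/2)+C^p\eta\,(2\pi el^2N/p)^{p/2}\le Ce^{-c_2lN/2}.
\]
The last inequality uses $l^p\le e^{pl}$ and a large $C_0$. Summing over $l$ proves \eqref{eq:scoretail}.

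\emph{Step 3: unbiasedness.} By \eqref{eq:score} and \eqref{eq:scoretail}, $\rho(Z)$ is square integrable. Hence $\partial_uf$ is integrable, and
\[
\E[\rho(Z)e^{i\omega\cdot Z}]=i(u\cdot\omega)\varphi(\omega).
\]
Taking $\omega=0$ gives $\E[\rho(Z)]=0$, which is part 1. Differentiating at zero gives $\E[\rho(Z)Z]=u$, and so
\begin{equation}\label{eq:pyth}
\E[\{\rho(Z)-u\cdot Z\}^2]=\E[\rho(Z)^2]-1.
\end{equation}

\emph{Step 4: the variance.} Choose a smooth $\kappa$ with values in $[0,1]$, equal to one for $|s|\le\gamma R$ and to zero for $|s|\ge2\gamma R$, with $|\nabla\kappa|\le C/R$. Write $\doteq$ for equality up to $Ce^{-cN}$. Both $\rho$ and $a_u$ are bounded by $CR$ on the support of $\kappa$. By \eqref{eq:scoretail}, \eqref{eq:score} and an integration by parts,
\[
\int\rho^2f\doteq\int\kappa\rho^2f\doteq\int\kappa a_u\rho f=\int\partial_u(\kappa a_u)f\doteq\int\kappa(\partial_ua_u)f.
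\]
By parts 1 and 2 of Lemma \ref{lem:point}, there is a vector $v$ with $|v|\le C/R$ such that
\[
|\partial_ua_u(s)-1-v\cdot s|\le C(p+|s|^2)/N
\]
on the support of $\kappa$. Since $\E[Z]=0$, \eqref{eq:scoretail} gives $\E[\kappa(Z)\,v\cdot Z]\doteq0$. As $\E[|Z|^2]=p$, we conclude that $\E[\rho(Z)^2]\le1+Cp/N$. Together with \eqref{eq:pyth}, this proves parts 2 and 3.
\end{proof}

\section{Efficiency of the Simulation-Based Estimator}\label{app:target}

In this appendix, constants may depend on $(\alpha,L)$. Under Assumption \ref{C} we have $J=n\Sigma$ and $Z=n^{-1/2}\sum_i\xi_i$. Put
\[
M_1(z)=\E[e^{z\cdot\xi_1}],\qquad Q=J^{1/2}\big([-\pi,\pi]^{p_0}\times\R^{p-p_0}\big).
\]

\begin{Lemma}\label{lem:iid2}
Under Assumption \ref{C} there is a $\delta\in(0,L^{-2}]$, depending only on $(\alpha,L)$, such that $|M_1-1|\le1/2$ on $\B(4\sqrt\delta)$. With $N=\delta n$, Assumption \ref{A} holds, $Q$ contains $\{|\omega|<R\}$, and the inequality of Assumption \ref{B} holds on $Q$.
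\end{Lemma}

\begin{proof}
We have $|M_1|\le2$ on $\B(1/L)$, so the Schwarz lemma gives $|M_1(z)-1|\le3L|z|$. Thus $K_1=\log M_1$ is holomorphic and bounded by one on $\B(1/(6L))$, and $\nabla^2K_1(0)=I$. By Cauchy's inequalities, $\|\nabla^2K_1-I\|\le1/2$ on $\B(r_0)$ for some $r_0=r_0(L)\le1/(6L)$.

Take $\sqrt\delta\le r_0/4$. Assumption \ref{A} follows from $K(z)=nK_1(z/\sqrt n)$. The inclusion follows from part 3 of Assumption \ref{C}, and is trivial if $p_0=0$.

With $x=|\omega|^2/n$, it remains to show that $-n^{-1}\log|\varphi(\omega)|\ge(\delta/4)\log(1+x/\delta)$ on $Q$. For $x<r_0^2$, the left side is at least $x/4$ by Taylor's formula, which suffices. For $x\ge r_0^2$, it is at least $\alpha\log(1+x)$. This exceeds $(\delta/4)\{\log(1/\delta)+\log(1+x)\}$ if $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iid}]
The first statement is contained in Lemma \ref{lem:iid2}. For the second, let $\varphi_1(y)=\E[e^{iy\cdot\xi_1}]$ and $y_1=2^{1/\alpha'}L'$. For $|y|\ge y_1$ we have $-\log|\varphi_1(y)|\ge\alpha'\log(|y|/L')\ge\log2$.

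For $0<|y|<y_1$, choose $j$ with $y_1\le2^j|y|\le2y_1$. The inequality $1-\cos2x\le4(1-\cos x)$, applied to the symmetrized variable, gives
\[
3/4\le1-|\varphi_1(2^jy)|^2\le4^j\{1-|\varphi_1(y)|^2\}.
\]
Hence $-\log|\varphi_1(y)|\ge3|y|^2/(32y_1^2)$. In both ranges the lower bound dominates a positive multiple of $\log(1+|y|^2)$.
\end{proof}

We now treat statistics of a single observation.

\begin{Lemma}\label{lem:one}
Let Assumption \ref{C} hold and let $N=\delta n\ge C_0p$. Let $W_1=W_1(X_1)$ be centred, with a finite fourth moment. Put $T_1=\E[W_1\mid Z]$ and $\ell_1=\E[W_1Z]$. Then
\[
\E[(T_1-\ell_1\cdot Z)^2]\le C\|W_1\|_2^2\,p/N^2+C\|W_1\|_4^2\,e^{-cN}.
\]
\end{Lemma}

\begin{proof}
By homogeneity we may assume that $\|W_1\|_2=R/3$. Put
\[
\Phi(\omega)=\E[W_1e^{i\omega\cdot Z}],\qquad G(z)=\E[W_1e^{z\cdot\xi_1/\sqrt n}]\big/M_1(z/\sqrt n).
\]
By Lemma \ref{lem:iid2} and the Cauchy--Schwarz inequality, $|G|\le3\|W_1\|_2=R$ on $\B(2R)$. Hence $|\nabla G|\le1$ on $\B(R)$. Also $G(0)=0$ and $\nabla G(0)=\ell_1$. Independence gives $\Phi(\omega)=G(i\omega)\varphi(\omega)$ for $|\omega|<R$, and $|\Phi|\le R|\varphi|^{(n-1)/n}\le R|\varphi|^{1/2}$ everywhere. So Lemma \ref{lem:point} applies.

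Let $\mu$ be $(\det J)^{-1/2}$ times the image, under $s\mapsto J^{-1/2}(s-\E[S])$, of the product of counting measure on $\mathbb Z^{p_0}$ and Lebesgue measure on $\R^{p-p_0}$. By Fourier inversion, $Z$ has density $f$ with respect to $\mu$, and $T_1f=F$ holds $\mu$-almost everywhere.

Attach to each point of the support of $\mu$ a translate of $J^{-1/2}([0,1)^{p_0}\times\{0\})$. These translates are disjoint and have diameter at most $L\sqrt{p/n}\le1$. The $\mu$-measure of a set is the volume of the union of its translates. Hence $\mu\{|s|\le R/64\}\le(2\pi eN/p)^{p/2}$, and for $C_0$ large,
\begin{equation}\label{eq:L1}
\E\big[|T_1-a(Z)|\mathbf 1\{|Z|\le R/64\}\big]\le\varepsilon(2\pi eN/p)^{p/2}\le e^{-cN}.
\end{equation}

Choose a smooth radial $\kappa$ with values in $[0,1]$, equal to one for $|s|\le R/128$ and to zero for $|s|\ge R/64$, with $|\nabla\kappa|\le C/R$ and $\|\nabla^2\kappa\|\le C/N$. Put $d(s)=\kappa(s)\{\re a(s)-\ell_1\cdot s\}$. By Lemma \ref{lem:point},
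\[
|d|\le CR,\qquad|\nabla d(0)|\le Cp/N,\qquad\|\nabla^2d\|\le C/R\quad\text{on }\R^p.
\]
Let $D=T_1-\ell_1\cdot Z-d(Z)$. Since $R\le3\|W_1\|_4$ and $|\ell_1|\le1$, we have $\|D\|_4\le C\|W_1\|_4$. By \eqref{eq:L1} and \eqref{eq:tail},
\[
\|D\|_1\le e^{-cN}+\|D\|_4\Pr(|Z|>R/128)^{3/4}\le C\|W_1\|_4e^{-cN}.
\]
H\"older's inequality gives $\E[D^2]\le\|D\|_1^{2/3}\|D\|_4^{4/3}\le C\|W_1\|_4^2e^{-cN}$.

It remains to bound the variance of $d(Z)$. Let $Z'=Z-\xi_1/\sqrt n$, which is independent of $\xi_1$. The inequality of Efron and Stein (1981) and Taylor's formula give
\[
\var\{d(Z)\}\le n\,\E[\{d(Z)-d(Z')\}^2]\le2\,\E[|\nabla d(Z')|^2]+\frac{C\,\E[|\xi_1|^4]}{nN}\le\frac{Cp}N.
\]
The last step uses $|\nabla d(s)|\le C(p/N+|s|/R)$, $\E[|Z'|^2]\le p$ and $\E[|\xi_1|^4]\le Cp^2$. Since $T_1-\ell_1\cdot Z=d(Z)+D$ is centred, its second moment is at most $2\var\{d(Z)\}+2\E[D^2]$. As $\|W_1\|_2^2=N/9$, this proves the lemma.
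\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:target}]
Under every $\theta$, each $X_h^*$ has the law of the sample. Hence $\hat g_H$ is unbiased. Subtracting a constant, assume that $g(\theta_0)=0$. By exchangeability, $T=\E[W\mid S]$ equals $\E[\hat\pi\mid S]$ and $\E[\hat g_H\mid S]$. Differentiation under the expectation gives $\ell=\E[WZ]=\E[\hat g_HZ]$, which proves the equality in the theorem.

The difference $\hat g_H-T$ is orthogonal to all square integrable functions of $S$. Its second moment is at most $\var(\hat\pi)/H\le2m\sigma^2/(nH)$. It remains to bound $\E[(T-\ell\cdot Z)^2]$.

We may now take $W$ symmetric, since symmetrization preserves $T$ and does not increase $\sigma$ or $\beta$. Let $U$ be the U-statistic with kernel $W$, so that $T=\E[U\mid S]$. We use the orthogonal decomposition of Hoeffding (1948). If $\sigma_k^2$ is the variance of the $k$th degenerate kernel, then $\var(W)=\sum_{k=1}^m\binom mk\sigma_k^2$. The $k$th component of $U$ has variance
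\[
\binom mk^2\binom nk^{-1}\sigma_k^2\le\Big(\frac mn\Big)^k\binom mk\sigma_k^2.
\]
In particular, $\E[(T-\ell\cdot Z)^2]\le\E[U^2]\le m\sigma^2/n$. This proves the theorem when $\delta n<C_0p$.

Otherwise, write $U=(m/n)\sum_iW_1(X_i)+U'$ with $W_1(X_1)=\E[W\mid X_1]$. Then
\[
\|W_1\|_2^2\le\sigma^2/m,\qquad\|W_1\|_4\le\beta,\qquad\|U'\|_2\le m\sigma/n,\qquad\E[U'Z]=0.
\]
Hence $\ell=m\ell_1$ and $T-\ell\cdot Z=m(T_1-\ell_1\cdot Z)+\E[U'\mid S]$. Lemma \ref{lem:one} gives
\[
\E[(T-\ell\cdot Z)^2]\le C\sigma^2\frac{mp}{n^2}+Cm^2\beta^2e^{-cn}+2\sigma^2\frac{m^2}{n^2}.
\]
Since $m\le n$, the factor $m^2$ in the middle term can be absorbed by changing $c$ and $C$.
\end{proof}

\section{Proofs of the Remaining Results}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $T$ be unbiased and fix $\theta$. The function $z\mapsto\E_\theta[(T-\theta-z)e^{z\cdot S}]$ is holomorphic on $\{z:\theta+\re z\in\Theta\}$ and vanishes for real $z$. It therefore vanishes identically, and
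\begin{equation}\label{eq:necess}
\E_\theta[(T-\theta)e^{i\omega\cdot S}]=i\omega\,\E_\theta[e^{i\omega\cdot S}].
\end{equation}
Thus the law $P_\theta$ of $S$ has distributional gradient $-\E[T-\theta\mid S=\cdot\,]P_\theta$, which is a finite measure. It follows that translating $P_\theta$ by $y$ changes it by $\mathcal O(|y|)$ in total variation. Its mollifications then converge to it in total variation, so it has a density $f_\theta$. The gradient of $f_\theta$ is integrable, and $\E[T\mid S]=\theta-\nabla f_\theta(S)/f_\theta(S)=\htheta$.

Conversely, let $\nabla f_\theta$ be integrable. It vanishes almost everywhere on $\{f_\theta=0\}$, so $\E_\theta[\htheta-\theta]=-\int\nabla f_\theta=0$. This proves part 1.

In part 2, sufficiency follows from Lemma \ref{lem:iid} and Theorem \ref{thm:main}. For necessity, let $T$ be unbiased on a ball about $\theta_0$ at sample size $m$. Then \eqref{eq:necess} gives
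\[
|\omega|\,\big|\E_\theta[e^{i\omega\cdot t(X_1)}]\big|^m\le\E_\theta[|T-\theta|].
\]
The right side is locally bounded in $\theta$, and $J(\theta)$ is continuous and invertible. The second statement of Lemma \ref{lem:iid}, with $\alpha'=1/m$, now gives part 2 of Assumption \ref{C} uniformly near $\theta_0$. Part 1 holds uniformly near $\theta_0$ because $\Theta$ is open.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Put $Y=U^TZ$ and $\hat Y=U^TJ^{1/2}(\htheta-\theta_0)$. Theorem \ref{thm:main} gives $\E[|\hat Y-Y|^2]\le Ckp/N$. Integrating out the other coordinates shows that minus the logarithmic gradient of the density of $Y$ is $\E[\hat Y\mid Y]$. The Fisher information of $Y$ relative to $\mathcal N(0,I_k)$ is therefore at most $\E[|\hat Y-Y|^2]$. The squared distance $d_2^2$ to the standard Gaussian is at most twice the relative entropy (Talagrand, 1996). That is in turn at most the relative Fisher information (Gross, 1975). The triangle inequality proves part 1.

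In part 2, the bound of Theorem \ref{thm:target} is $o(|\ell|^2)$. Lyapunov's theorem applies to $\ell\cdot Z/|\ell|$ by part 1 of Assumption \ref{C}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Part 1.} At any parameter value, $Z$ equals $(Y_1,\dots,Y_{p-1},(|Y|^2-n)/\sqrt{2n})$ up to an orthogonal transformation, where $Y\sim\mathcal N(0,I_n)$. For $z=(v,y)$ and $x=y\sqrt{2/n}$,
\[
K(z)=-\frac n2\{\log(1-x)+x\}+\frac{v\cdot v}{2(1-x)}.
\]
This is bounded by $Cn$ on $\B(\sqrt n/2)$, so Cauchy's inequalities give Assumption \ref{A} with $N=cn$. For real $\omega=(v,y)$, the inequality $e^t\ge(1+4t/n)^{n/4}$ gives
\[
|\varphi(\omega)|=(1+x^2)^{-n/4}\exp\Big\{-\frac{|v|^2}{2(1+x^2)}\Big\}\le(1+2|\omega|^2/n)^{-n/4},
\]
which implies Assumption \ref{B}.

The vector $(Y_1,\dots,Y_{p-1},|Y|^2)$ has a singular law if $n=p-1$. For $n\ge p$, its density at $(s',s_p)$ is proportional to $(s_p-|s'|^2)^{(n-p-1)/2}e^{-s_p/2}$ on $\{s_p>|s'|^2\}$, and is zero elsewhere. This has an integrable weak gradient exactly when the exponent is positive. Theorem \ref{thm:exist} completes the proof.

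\emph{Part 2.} Take the family generated by the law of $t(X_1)=(E,\sqrt E\,Y)$, with $\theta_0=0$. Here $E$ is standard exponential and $Y\sim\mathcal N(0,I_{p-1})$ is independent of $E$. Then $\Sigma=I$. Each $|u\cdot\xi_1|$ is stochastically dominated by $|E-1|+\sqrt E\,|Y_1|$. For $y=(y_1,y')$,
\[
|\E[e^{iy\cdot t(X_1)}]|=\big|1-iy_1+|y'|^2/2\big|^{-1}\le(1+|y|^2)^{-1/2}.
\]
So Assumption \ref{C} holds with universal constants.

The statistic $S$ has the law of $(\Gamma,\sqrt\Gamma\,Y)$, where $\Gamma$ is gamma with shape $n$ and independent of $Y$. Differentiating its log-density gives
\[
\htheta_1=1-\frac{n-1+(|Y|^2-p+1)/2}{\Gamma},\qquad
\var(\htheta_1)=\frac1{n-2}+\frac{p-1}{2(n-1)(n-2)}.
\]
Since $J=nI$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:auto}]
Constants depend on $\Delta$. Changing $x_k$ changes the conditional probability of $x_j=1$ by at most $|\theta_{jk}|/4$. The Dobrushin matrix thus has row and column sums at most $3/4$. By K\"ulske (2003), a function $F$ with oscillation $\delta_j$ in coordinate $j$ then satisfies $\Pr(|F-\E[F]|\ge r)\le2\exp(-cr^2/\sum_j\delta_j^2)$. For $F=y\cdot t$ we have $\sum_j\delta_j^2\le2(\Delta+1)|y|^2$. Hence the centred variable $y\cdot t(X_1)$ is sub-Gaussian with scale $C|y|$, and $\Sigma\preceq CI$.

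Let $y\in[-\pi,\pi]^p$. To each vertex or edge $e$, associate the block consisting of its vertices and their neighbours. Given the coordinates outside the block, each configuration inside has probability at least $c$.

Some two of these configurations have phases $y\cdot t$ whose difference is at distance at least $|y_e|/2$ from $2\pi\mathbb Z$. For a vertex $j$, set its neighbours to zero and flip $x_j$, which changes the phase by $y_j$. For an edge $jk$, the changes caused by flipping $x_j$ when $x_k=1$ and when $x_k=0$ differ by $y_{jk}$, so one of them will do. For independent copies $\vartheta,\vartheta'$ we have $1-|\E[e^{i\vartheta}]|^2=\E[1-\cos(\vartheta-\vartheta')]$. The conditional characteristic function of the block therefore has modulus at most $e^{-cy_e^2}$.

Colour the vertices and edges with at most $C$ colours, so that blocks of one colour are disjoint and not adjacent. Choose a colour with $\sum y_e^2\ge|y|^2/C$. Given the coordinates outside its blocks, these blocks are independent and their phases add. Hence $|\E[e^{iy\cdot t(X_1)}]|\le e^{-c|y|^2}$. Expanding at $y=0$ gives $\Sigma\succeq cI$. All three parts of Assumption \ref{C} follow.
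\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We can write $z\cdot Z=(Y^TB_zY-\tr B_z)/2$, where $Y$ is standard Gaussian and the symmetric matrix $B_z$ is linear in $z$. Standardization gives $\|B_z\|_F^2=2|z|^2$. Thus $\|B_z\|^2\le2|z|^2/r$ for real $z$, and $\|B_z\|\le2|z|/\sqrt r$ for complex $z$. On $\B(\sqrt r/12)$ we have $\|B_z\|<1/6$, and so $\|(I-B_z)^{-1}-I\|\le1/5$. There,
\[
v^T\nabla^2K(z)w=\tfrac12\tr\{(I-B_z)^{-1}B_v(I-B_z)^{-1}B_w\}
\]
differs from $v\cdot w$ by at most $(11/25)|v||w|$. This gives Assumption \ref{A}.

For real $\omega$, the eigenvalues $\lambda_j$ of $B_\omega$ satisfy $\lambda_j^2\le2|\omega|^2/r$ and $\sum_j\lambda_j^2=2|\omega|^2$. By concavity of the logarithm,
\[
|\varphi(\omega)|=\prod_j(1+\lambda_j^2)^{-1/4}\le(1+2|\omega|^2/r)^{-r/4}.
\]
This gives Assumption \ref{B}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
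For a unit vector $u$, the variable $u\cdot\xi_1=P(X_1)-\E[P(X_1)]$ is a polynomial of degree at most two in a log-concave vector, with variance one. By Kosov (2018, Corollary 5.2 of the arXiv version), the density $\varrho$ of any such variable satisfies $\int|\varrho(x+h)-\varrho(x)|dx\le C|h|^{1/2}$. Taking $h=\pi/y$ for $y>0$ gives $|\E[e^{iyu\cdot\xi_1}]|\le Cy^{-1/2}$. Lemma \ref{lem:iid} then gives part 2 of Assumption \ref{C}.

The law of $X_1$ is $\lambda$-strongly log-concave, so it satisfies a logarithmic Sobolev inequality. By Aida and Stroock (1994), $\|F-\E[F]\|_k\le C\sqrt{k/\lambda}\,\big\||\nabla F|\big\|_k$ for locally Lipschitz $F$ and $k\ge2$. Apply this first to $F=P$ and then to $F=|\nabla P|$. The latter is $\|\nabla^2P\|$-Lipschitz, and its second moment is at most $|\E[\nabla P]|^2+\|\nabla^2P\|_F^2/\lambda$. The hypothesis bounds both quantities in terms of $\lambda$. We obtain $\|u\cdot\xi_1\|_k\le C(\lambda)k$ for all $k\ge2$, which gives part 1.
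\end{proof}

\end{document}
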